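\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cI}{\mathcal I}

\begin{document}

\title[Sharp Khintchine constants under $k$-wise independence]{Sharp Khintchine constants for $k$-wise independent Rademacher random variables when $p\ge4$ or $k$ is large}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the best dimension-free constants in Khintchine's inequality for $k$-wise independent Rademacher random variables. Let $m=\lfloor k/2\rfloor$, and let $Q_n(p)$ be the $n$-point Gauss--Hermite quadrature of $|x|^p$. For every $k\ge4$ and $4\le p\le 2m$, the $p$-th power of the best upper constant is $\max\{Q_m(p),Q_{m+1}(p)\}$. When $k$ exceeds an absolute constant, which we do not compute, the same formula holds for $2\le p\le4$, and the $p$-th power of the best lower constant is $\min\{2^{p/2-1},Q_m(p),Q_{m+1}(p)\}$ for all $0<p\le2$. In particular, Szarek's inequality holds with its sharp constant $1/\sqrt2$ for all sufficiently large $k$, although it fails for $k\le15$. More generally, for $0<p<2$, a bounded amount of independence suffices for Haagerup's constant if and only if $p<p_0=1.847\ldots$.

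\medskip
\noindent 2020 Classification: 60E15, 41A55

\noindent Keywords: Khintchine inequality, $k$-wise independent random variables, Gauss--Hermite quadrature.
\end{abstract}

\maketitle

\section{Introduction}

Khintchine's inequality compares the moments of a weighted sum of random signs with the Euclidean norm of the weights. Let $\bar\eps_1,\bar\eps_2,\dots$ be independent Rademacher random variables, that is, uniform on $\{-1,1\}$. For each $p>0$ there are optimal constants $B(p),C(p)>0$ such that, for all $N$ and all $a\in\R^N$,
\[
B(p)\|a\|_2\le\Big(\EE\Big|\sum_{i=1}^Na_i\bar\eps_i\Big|^p\Big)^{1/p}\le C(p)\|a\|_2 .
\]
Szarek \cite{Sz} showed that $B(1)=1/\sqrt2$, and Haagerup \cite{H} found the constants for all $p$. Writing $G$ for a standard Gaussian variable and $\mu_p=\EE|G|^p$, his theorem reads
\begin{equation}\label{haagerup}
B(p)^p=\min\{2^{p/2-1},\mu_p\}\quad(0<p\le2),\qquad C(p)^p=\mu_p\quad(p\ge2).
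\end{equation}
The other constants equal $1$. The ratio $\mu_p/2^{p/2-1}=2\Gamma(\frac{p+1}2)/\sqrt\pi$ is strictly convex, and equals $1$ at $p=2$ and at $p_0=1.847\ldots$. Thus the lower constant comes from two signs when $p<p_0$, and from the Gaussian when $p_0<p<2$.

Pass and Spektor \cite{PS} asked what happens to Khintchine's inequality when independence is weakened in the following way.

\begin{definition}
A vector $\eps=(\eps_1,\dots,\eps_N)$ of Rademacher random variables is \emph{$k$-wise independent} if any $k$ or fewer of its coordinates are mutually independent.
\end{definition}

Equivalently, every polynomial of degree at most $k$ has the same expectation at $\eps$ as at $\bar\eps$. Throughout, $a$ is a unit vector and
\[
S=\sum_{i=1}^Na_i\eps_i,\qquad \bar S=\sum_{i=1}^Na_i\bar\eps_i,\qquad m=\lfloor k/2\rfloor .
\]
Let $C(N,p,k)$ and $B(N,p,k)$ be the supremum and the infimum of $(\EE|S|^p)^{1/p}$ over all unit vectors $a\in\R^N$ and all $k$-wise independent $\eps$, and put
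\[
C(p,k)=\sup_NC(N,p,k),\qquad B(p,k)=\inf_NB(N,p,k).
\]

Pass and Spektor proved that $C(N,p,k)=O(N^{1/2-m/p})$ for $p\ge2m$, and found the exact value when $k=2,3$ and $N$ is even. This order is correct for every $k$, because the construction of Alon, Babai and Itai \cite{ABI} gives a single point probability at least $c_kN^{-m}$; see also \cite{PYY}. Hence $C(p,k)$ is finite exactly when $p\le2m$. In that range, \cite{PS} notes that $C(p,k)=C(p)$ if $p$ is an even integer. This leaves two questions.
\begin{enumerate}
\item[1.] What are the values of $B(p,k)$ and $C(p,k)$? That is, what replaces \eqref{haagerup}?
\item[2.] Which of Haagerup's inequalities need only a bounded amount of independence?
\end{enumerate}

The fourth moment method (see Berger \cite{Be}) gives $B(1,4)\ge1/\sqrt3$. The method of moments shows that $B(p,k)\to B(p)$ and $C(p,k)\to C(p)$ as $k\to\infty$, and there are quantitative results of this type for distribution functions \cite{DGJSV}. Estimates for even moments and for tails under limited independence are given in \cite{Sk,DILV}. None of these results decides whether the limit is reached at a finite $k$. The work closest to ours is that of Benjamini, Gurel-Gurevich and Peled \cite{BGP}, who applied the classical moment problem to \emph{unweighted} sums of $k$-wise independent bits.

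To state our answer, let $H_n$ be the monic Hermite polynomials orthogonal for the law of $G$. Let $\gamma_n$ be the Gauss--Hermite measure, the unique probability measure on the zeros of $H_n$ whose moments of order at most $2n-1$ are those of $G$ (see \cite{Szego}). Set
\[
Q_n(p)=\int|x|^p\,d\gamma_n(x).
\]

\begin{theorem}\label{thmA}
For every $k\ge4$ and every real $p$ with $4\le p\le2m$,
\[
C(p,k)^p=\max\{Q_m(p),Q_{m+1}(p)\}.
\]
\end{theorem}

For example, $C(p,6)^p=\frac12\big[(3+\sqrt6)^{p/2-1}+(3-\sqrt6)^{p/2-1}\big]$ for $4\le p\le6$.

\begin{theorem}\label{thmB}
There is an absolute constant $k_0$ such that, for every $k\ge k_0$,
\begin{align*}
B(p,k)^p&=\min\{2^{p/2-1},Q_m(p),Q_{m+1}(p)\}&&\text{for all }0<p\le2,\\
C(p,k)^p&=\max\{Q_m(p),Q_{m+1}(p)\}&&\text{for all }2\le p\le4.
\end{align*}
\end{theorem}

For $k\ge k_0$, the two theorems answer the first question for all $p$ at once. Our proof uses compactness and gives no value for $k_0$, so the cases $p<4$, $8\le k<k_0$ remain open (see Remark \ref{open}). The second question has a complete answer.

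\begin{corollary}\label{cor}
If $0<p<p_0$, then $B(p,k)=B(p)$ for all sufficiently large $k$, depending on $p$. In particular, there is an absolute constant $k$ such that
\[
\EE\Big|\sum_{i=1}^Na_i\eps_i\Big|\ge\frac1{\sqrt2}\,\|a\|_2
\]
for all $N$, all $a$ and all $k$-wise independent Rademacher vectors $\eps$. If $p_0\le p<2$, then $B(p,k)<B(p)$ for every $k$. If $p>2$ is not an even integer, then $C(p,k)>C(p)$ for every $k$.
\end{corollary}

Gauss quadrature solves the extremal problem for laws with \emph{Gaussian} moments, and Section 2 uses this to construct the examples. The difficulty is the converse: the moments of $S$ depend on $a$, and every $a$ has to be compared with the Gaussian case without any loss. In Section 3 we do this for $p\ge4$ by compressing multiplication by $\bar S$ to polynomials of low degree, and proving a monotonicity property of the resulting operator. For $p<4$, Section 4 shows that when the coefficients are small, the extra quadrature error is less than the deficit in Haagerup's inequality. Section 5 treats the remaining coefficients.

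\section{A general bound from Gauss--Hermite quadrature}

For $p>0$ not an even integer, let $j=\lfloor p/2\rfloor$ and $c_p=\frac2\pi|\sin\frac{\pi p}2|$. Then
\begin{equation}\label{stieltjes}
|x|^p=c_p\int_0^\infty\frac{x^{2j+2}}{u^2+x^2}\,u^{p-2j-1}\,du .
\end{equation}
The polynomial $h_n(u)=i^{-n}H_n(iu)$ has nonnegative coefficients. For $n\ge j+1$ and $x\neq0$, define
\begin{equation}\label{defR}
R(x)=H_n(x)^2\rho(x),\qquad \rho(x)=c_p\int_0^\infty\frac{u^{p+1}\,du}{h_n(u)^2(u^2+x^2)} .
\end{equation}
The following is a form of the remainder formula for Hermite interpolation.

\begin{lemma}\label{interp}
The function $P(x)=|x|^p+(-1)^{n+j}R(x)$ extends to a polynomial of degree at most $2n-2$, and
\[
Q_n(p)=\EE P(G)=\mu_p+(-1)^{n+j}\,\EE R(G).
\]
\end{lemma}

\begin{proof}
For each $u>0$, the numerator of
\[
\frac{x^{2j+2}+(-1)^{n+j}u^{2j+2}H_n(x)^2/h_n(u)^2}{u^2+x^2}
\]
vanishes at $x=\pm iu$. The quotient is therefore a polynomial in $x$ of degree at most $2n-2$. Its integral against $c_pu^{p-2j-1}du$ converges to $P(x)$ for every $x\ne0$, so $P$ is such a polynomial too. It agrees with $|x|^p$ at the zeros of $H_n$. (For odd $n$, the quotient vanishes at $x=0$.) Hence $\EE P(G)=\int P\,d\gamma_n=Q_n(p)$.
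\end{proof}

Thus, for $p<2m$ not an even integer, $\mu_p$ lies strictly between $Q_m(p)$ and $Q_{m+1}(p)$, and the larger of the two has index congruent to $j$ modulo $2$.

Next we show that both values can be approached. Passing from a moment problem to exchangeable signs is a familiar device; compare \cite{BGP,PYY}.

\begin{proposition}\label{examples}
For $k\ge2$, $0<p<2m$ and $n\in\{m,m+1\}$, we have
\[
B(p,k)^p\le Q_n(p)\le C(p,k)^p .
\]
\end{proposition}

\begin{proof}
Call a finitely supported probability measure \emph{admissible} if its moments of order at most $2m+1$ are those of $G$. The measure $\gamma_{m+1}$ is admissible, and we claim that $\gamma_m$ is a weak limit of admissible measures. Consider the symmetric tridiagonal matrix with off-diagonal entries $\sqrt1,\dots,\sqrt m$ and diagonal $(0,\dots,0,t)$. Its spectral measure at the first basis vector is $\gamma_{m+1}$ when $t=0$, and the moments of order at most $2m$ do not depend on $t$. So the symmetrization of this measure is admissible. As $t\to\infty$, the first diagonal entry of the resolvent converges to that of the leading $m\times m$ block, whose spectral measure is $\gamma_m$. This proves the claim.

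Now let $\nu$ be admissible. After mixing it with an arbitrarily small multiple of $\gamma_{2m+2}$, we may assume that it has at least $2m+2$ atoms. Move each atom to the nearest point of $N^{-1/2}\{-N,-N+2,\dots,N\}$. As $N\to\infty$, the moments of order at most $2m+1$ of the new measure differ by $o(1)$ from those of $N^{-1/2}\sum_{i\le N}\bar\eps_i$. Solving a Vandermonde system, we make them equal by changing $2m+2$ of the weights by $o(1)$. For large $N$ this gives a probability measure $\nu_N$, and $\nu_N\to\nu$.

Choose the value of $N^{-1/2}\sum\eps_i$ according to $\nu_N$, and then choose $\eps$ uniformly among the sign vectors with that sum. The conditional expectation of $\prod_{i\in I}\eps_i$ given the sum is a Krawtchouk polynomial of degree $|I|$ in the sum. For $|I|\le2m+1$ its mean is therefore the same as for independent signs, so $\eps$ is $k$-wise independent.

Thus $\gamma_n$ is a weak limit of laws of sums $S$. Their moments of order $2m$ are bounded, so their $p$-th absolute moments converge to $Q_n(p)$.
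\end{proof}

\section{The precise value of $C(p,k)$ for $p\ge4$}

Fix $2\le j\le m-1$ and $2j<p<2j+2$. Let $d$ be the element of $\{m-1,m\}$ with $d\equiv j+1\pmod2$. Then $j+1\le d$ and $2d\le k$.

Let $V_d\subset L^2(\{-1,1\}^N)$ be the space of polynomials of degree at most $d$. Let $A=A(a)$ be the self-adjoint operator on $V_d$ given by multiplication by $\bar S$ followed by orthogonal projection onto $V_d$. Let $\nu_a$ be its spectral measure at the constant function $1$. Since $A$ exchanges even and odd functions, $\nu_a$ is symmetric.

\begin{lemma}\label{compress}
If $\eps$ is $k$-wise independent, then $\EE|S|^p\le\int|x|^p\,d\nu_a$.
\end{lemma}

\begin{proof}
For $u>0$ and real $x,y$,
\[
\frac{x^{2j+2}}{u^2+x^2}\le(x^j-uy)^2+x^2y^2,
\]
with equality when $y=ux^j/(u^2+x^2)$. Let $g=u(u^2+A^2)^{-1}A^j1\in V_d$. This function has the parity of $j$, so it lies in $V_{d-1}$. Hence $Ag=\bar Sg$; also $A^j1=\bar S^j$. Apply the inequality with $x=S$ and $y=g(\eps)$. The right side is a polynomial in $\eps$ of degree at most $2d$, so
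\[
\EE\frac{S^{2j+2}}{u^2+S^2}\le\|A^j1-ug\|_2^2+\|Ag\|_2^2=\int\frac{x^{2j+2}}{u^2+x^2}\,d\nu_a .
\]
Now use \eqref{stieltjes}.
\end{proof}

The main step is that splitting a coefficient increases this bound. For the moments of $\bar S$ itself, and $p\ge3$, such monotonicity goes back to Eaton \cite{E}.

\begin{proposition}\label{split}
Let $a'$ be obtained from $a$ by replacing one coordinate $\alpha$ by two coordinates $\alpha/\sqrt2$. Then $\int|x|^p\,d\nu_a\le\int|x|^p\,d\nu_{a'}$.
\end{proposition}

The compression destroys the commutativity that underlies the classical argument. In its place we use the following Taylor estimate, whose error term is exactly the first omitted term. Inner products are linear in the first variable, and an operator on one factor of a tensor product is extended by the identity on the others.

\begin{lemma}\label{taylor}
Let $\cK,\cH$ be finite dimensional Hilbert spaces, $\omega\in\cK$ a unit vector, $v\in\cH$, and $M\ge0$ an integer. Let $X$ be self-adjoint on $\cH$, and let $L_1,\dots,L_5$ be self-adjoint on $\cK$. Let $\Pi_1,\dots,\Pi_5$ be orthogonal projections on $\cK\otimes\cH$ whose ranges contain $\cK\otimes X^lv$ for $0\le l\le M$. Put
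\[
T_\lambda(t)=\Pi_\lambda\exp\big(it\,\Pi_\lambda(L_\lambda+X)\Pi_\lambda\big).
\]
If $t_1,\dots,t_5\ge0$ have sum $t$, and $z=\langle e^{it_5L_5}\cdots e^{it_1L_1}\omega,\omega\rangle$, then
\[
\Big|\big\langle T_5(t_5)\cdots T_1(t_1)(\omega\otimes v),\omega\otimes v\big\rangle-z\sum_{l<2M}\frac{(it)^l}{l!}\langle X^lv,v\rangle\Big|\le\frac{t^{2M}}{(2M)!}\|X^Mv\|^2 .
\]
\end{lemma}

\begin{proof}
Divide $[0,t]$ into consecutive intervals of lengths $t_1,\dots,t_5$. For $0\le\tau\le\tau'\le t$, let $T(\tau',\tau)$ be the ordered product of the $T_\lambda$ over the intervals that meet $[\tau,\tau']$, each evaluated at the length of the overlap. Define $\Lambda(\tau',\tau)$ in the same way from the groups $e^{i\,\cdot\,L_\lambda}$. For $0\le l,l'\le M$, put
\[
F_{l,l'}(\tau,\tau')=\Big\langle T(\tau',\tau)\big(\Lambda(\tau,0)\omega\otimes X^lv\big),\ \Lambda(t,\tau')^*\omega\otimes X^{l'}v\Big\rangle .
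\]
Every $\Pi_\lambda$ fixes the two product vectors that appear here. Hence $F_{l,l'}$ is continuous and piecewise smooth, and $F_{l,l'}(\tau,\tau)=z\langle X^{l+l'}v,v\rangle$. When we differentiate, the projections again act trivially and the terms containing $L_\lambda$ cancel. This gives
\[
\partial_{\tau'}F_{l,l'}=iF_{l,l'+1}\quad(l'<M),\qquad \partial_\tau F_{l,l'}=-iF_{l+1,l'}\quad(l<M).
\]
Also $|F_{M,M}|\le\|X^Mv\|^2$, since the $T_\lambda$ are contractions. Integrate one of the two equations from the diagonal. By induction on $r=2M-l-l'$, we obtain
\[
\Big|F_{l,l'}(\tau,\tau')-z\sum_{b<r}\frac{(i(\tau'-\tau))^b}{b!}\langle X^{l+l'+b}v,v\rangle\Big|\le\frac{(\tau'-\tau)^r}{r!}\|X^Mv\|^2 .
\]
The lemma is the case $l=l'=0$, $\tau=0$, $\tau'=t$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{split}]
Let $\cH$ be the $L^2$ space of the signs whose coefficients are unchanged. Let $\cH_l\subset\cH$ consist of the polynomials of degree at most $l$, and let $X$ be the weighted sum of these signs, viewed also as a multiplication operator.

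If $x,x'$ are the two new signs, then $f_0=1$, $f_1=(x+x')/\sqrt2$ and $f_2=xx'$ form an orthonormal basis of the symmetric functions of $x,x'$. Multiplication by $f_1$ acts in this basis as the adjacency matrix of the path $f_0,f_1,f_2$. For $r=0,1,2$, let $E_r$ be $\alpha$ times the adjacency matrix of the path $f_0,\dots,f_r$, and let $W_r=f_r\otimes\cH_{d-r}$. Let $A_r$ be the compression of $E_r+X$ to $W_0\oplus\dots\oplus W_r$. Then $A_1$ is a copy of $A(a)$, and $A_2$ is the restriction of $A(a')$ to the functions symmetric in $x,x'$. So, with $\Omega=f_0\otimes1$,
\[
\Delta(t):=\int\cos(tx)\,d(\nu_{a'}-\nu_a)=\langle e^{itA_2}\Omega,\Omega\rangle-\langle e^{itA_1}\Omega,\Omega\rangle .
\]

Let $U_r(t)$ be the $W_r\to W_r$ block of $e^{itA_r}$, regarded as an operator on $\cH$ that vanishes on $\cH_{d-r}^\perp$. The off-diagonal blocks of $A_2$ are $\alpha$ times the inclusions $\cH_{d-r-1}\subset\cH_{d-r}$ and their adjoints. Applying Duhamel's formula twice to the coupling between $W_1$ and $W_2$ gives
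\[
\Delta(t)=(i\alpha)^2\int_{\substack{\tau_1+\tau_2+\tau_3=t\\ \tau_1,\tau_2,\tau_3\ge0}}\big\langle[e^{i\tau_3A_1}]_{01}\,U_2(\tau_2)\,[e^{i\tau_1A_1}]_{10}\,1,1\big\rangle\,d\tau_1d\tau_2 .
\]
Here the brackets denote the blocks between $W_0$ and $W_1$. By Duhamel's formula again, $[e^{i\tau A_1}]_{10}=i\alpha\int_0^\tau U_1(\tau-\sigma)U_0(\sigma)\,d\sigma$, and the other block is given by the product in the reverse order. Therefore
\begin{equation}\label{duhamel}
\Delta(t)=\frac{\alpha^4t^4}{24}\,\EE_s\chi_s(t),\qquad
\chi_s(t)=\big\langle U_0(ts_5)U_1(ts_4)U_2(ts_3)U_1(ts_2)U_0(ts_1)1,1\big\rangle,
\end{equation}
where $s$ is uniform on the simplex $\{s_\lambda\ge0,\ \sum s_\lambda=1\}$.

To apply Lemma \ref{taylor}, we give each of the five factors its own copy of the path. Put $(r_1,\dots,r_5)=(0,1,2,1,0)$ and
\[
\cK=\bigotimes_{\lambda=1}^5\operatorname{span}\{f_0,\dots,f_{r_\lambda}\},\qquad \omega=\bigotimes_{\lambda=1}^5f_{r_\lambda},\qquad v=1 .
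\]
Let $L_\lambda$ be $E_{r_\lambda}$ acting on the $\lambda$-th factor. Let $\Pi_\lambda$ be the projection onto $W_0\oplus\dots\oplus W_{r_\lambda}$, acting on that factor and on $\cH$. Each factor of $\cK$ is acted on by only one $T_\lambda$, so the matrix element in the lemma, with $t_\lambda=ts_\lambda$, is $\chi_s(t)$. The range of $\Pi_\lambda$ contains $\cK\otimes\cH_{d-2}$, so any $M\le d-2$ is allowed.

Paths are bipartite, so the spectral measure of $E_r$ at $f_r$ is symmetric. Hence $z=\EE\cos(tY)$ for a bounded symmetric random variable $Y$, whose law depends on $s$ but not on $t$. Take $Y$ independent of $X$. The odd moments of $X$ vanish, so the lemma gives
\[
\Big|\chi_s(t)-\EE\cos(tY)\sum_{l<M}\frac{(-1)^lt^{2l}}{(2l)!}\EE X^{2l}\Big|\le\frac{t^{2M}}{(2M)!}\EE X^{2M}.
\]
In the $l$-th term, replace $\cos(tY)$ by its Taylor terms of degree less than $2M-2l$. This changes the cosine by at most $(tY)^{2M-2l}/(2M-2l)!$. Adding the errors by the binomial theorem,
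\[
\Big|\chi_s(t)-\sum_{l<M}(-1)^l\beta_lt^{2l}\Big|\le\beta_Mt^{2M},\qquad\beta_l=\frac{\EE(X+Y)^{2l}}{(2l)!}.
\]

Put $\delta_l=\alpha^4\EE_s\beta_{l-2}/24$. Taking $M=j-1$ in the last estimate and using \eqref{duhamel}, we see that the Taylor polynomial of $\Delta$ of degree $2j$ is $\Delta_j(t)=\sum_{l=2}^j(-1)^l\delta_lt^{2l}$. Taking $M=j-2$, we get
\[
|\Delta(t)-\Delta_j(t)+(-1)^j\delta_jt^{2j}|\le\delta_jt^{2j}.
\]
Hence $(-1)^{j+1}(\Delta-\Delta_j)\ge0$ on $(0,\infty)$. Finally, by scaling,
\[
|x|^p=b_p\int_0^\infty(-1)^{j+1}\Big(\cos(tx)-\sum_{l\le j}\frac{(-1)^l(tx)^{2l}}{(2l)!}\Big)\frac{dt}{t^{p+1}},
\]
and $b_p>0$ because the integrand is nonnegative. Integrating against $\nu_{a'}-\nu_a$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}]
If $p\le2m$ is an even integer, then $\EE|S|^p=\EE|\bar S|^p$, so $C(p,k)^p=\mu_p$. Here $Q_{m+1}(p)=\mu_p$. Also $Q_m(p)=\mu_p$ if $p<2m$, while $Q_m(2m)=\mu_{2m}-m!$, as one sees by integrating $H_m^2$. So the formula holds.

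Otherwise, take $j$ and $d$ as above. By Proposition \ref{examples}, it suffices to prove $\EE|S|^p\le Q_{d+1}(p)$. Split all the coefficients repeatedly, so that $\|a\|_\infty\to0$. By Lemma \ref{compress} and Proposition \ref{split}, it is enough to show that $\int|x|^pd\nu_a\to Q_{d+1}(p)$.

Since $A^l1=\bar S^l$ for $l\le d$, the moments of $\nu_a$ of order at most $2d+1$ are those of $\bar S$, and they converge to those of $G$. The next moment is
\[
\|A^{d+1}1\|_2^2=\EE\bar S^{2d+2}-\big((d+1)!\big)^2\sum_{|I|=d+1}\prod_{i\in I}a_i^2\longrightarrow\mu_{2d+2}-(d+1)! .
\]
As $\EE H_{d+1}(G)^2=(d+1)!$, this gives $\int H_{d+1}^2\,d\nu_a\to0$. Every weak limit point of $\nu_a$ is therefore supported on the zeros of $H_{d+1}$ and has Gaussian moments up to order $2d+1$. So it equals $\gamma_{d+1}$. The $p$-th moments converge because $p<2d+2$.
\end{proof}

\section{An estimate for small coefficients}

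We treat both sides of $p=2$ together by means of
\[
\psi_p(x)=\frac{|x|^p-x^2}{p-2},\qquad\psi_2(x)=x^2\log|x| .
\]
In this section, $c$ and $K$ denote positive absolute constants that may change from line to line.

\begin{proposition}\label{small}
There are absolute constants $\eta>0$ and $n_0$ with the following property. Let $n\ge n_0$ be odd, let $7/4\le p<4$ with $p\ne2$, and let $\|a\|_\infty\le\eta$. If $\eps$ is $(2n-2)$-wise independent, then
\[
\EE\psi_p(S)\le\int\psi_p\,d\gamma_n .
\]
\end{proposition}

We first recall Haagerup's method. For a random variable $Z$ with $\EE Z^2=1$ and $\EE Z^4<\infty$, let $D_p(Z)=\EE\psi_p(G)-\EE\psi_p(Z)$. The Fourier representation of $|x|^p$ gives, for $0<p<4$,
\[
D_p(Z)=\kappa_p\int_0^\infty\big(e^{-t^2/2}-\EE\cos(tZ)\big)\frac{dt}{t^{p+1}},\qquad\kappa_p=\frac{\Gamma(p+1)\,c_p}{|p-2|},\quad\kappa_2=2 .
\]
Suppose that $Z=\sum b_i\bar\eps_i+\sigma G$, a finite or infinite sum of independent terms with $\sum b_i^2+\sigma^2=1$. Zero coefficients are omitted. The inequality of arithmetic and geometric means gives
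\begin{equation}\label{amgm}
\EE\cos(tZ)\le\sum_ib_i^2|\cos(b_it)|^{1/b_i^2}+\sigma^2e^{-t^2/2}.
\end{equation}
Consequently
\begin{equation}\label{deficit}
D_p(Z)\ge\kappa_p\sum_i|b_i|^{p+2}\,\cI(p,b_i^{-2}),\qquad
\cI(p,s)=\int_0^\infty\frac{e^{-sx^2/2}-|\cos x|^s}{x^{p+1}}\,dx .
\end{equation}

The deficit is of order at least $\sum b_i^4$ when the coefficients are small. (For stability estimates of this kind, see \cite{DDS,J,X}.) The next lemma shows that the extra quadrature error is much smaller.

\begin{lemma}\label{stein}
Let $n\ge5$ be odd, $7/4\le p<4$, $p\ne2$, and let $R$ be given by \eqref{defR}. If $\|a\|_\infty\le1/2$, then
\[
\EE R(\bar S)-\EE R(G)\le Kc_p\,n^{-1/8}\sum_ia_i^4 .
\]
\end{lemma}

\begin{proof}
We use Stein's method, with the zero bias coupling of \cite{GR}. Let $\bar R=\EE R(G)$ and
\[
\phi(x)=e^{x^2/2}\int_x^\infty(R(y)-\bar R)e^{-y^2/2}\,dy .
\]
Then $\phi$ is odd and $x\phi-\phi'=R-\bar R$. By Lemma \ref{interp}, $R'$ is locally absolutely continuous, and hence so is $\phi''$. With $S_i=\bar S-a_i\bar\eps_i$, we have
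\[
\EE\bar S\phi(\bar S)=\sum_i\frac{a_i^2}2\int_{-1}^1\EE\phi'(S_i+a_iy)\,dy,\qquad
\EE\phi'(\bar S)=\sum_ia_i^2\,\EE\phi'(S_i+a_i\bar\eps_i).
\]
The error formula for the trapezoidal rule now gives
\begin{equation}\label{steinid}
\EE R(\bar S)-\bar R=-\frac13\sum_ia_i^4\,\EE\phi'''(Y_i),\qquad Y_i=S_i+a_i\xi,
\end{equation}
where $\xi$ is independent of the signs and has density $\frac34(1-y^2)$ on $[-1,1]$.

Differentiating the equation for $\phi$ twice,
\[
\phi'''=(x^3+3x)\phi-(x^2+2)(R-\bar R)-xR'-R'' .
\]
Let $w(x)=e^{x^2/2}\int_x^\infty e^{-y^2/2}dy=\int_0^\infty e^{-xt-t^2/2}dt$. Then $\phi\ge-\bar Rw$, since $R\ge0$, and $(x^3+3x)w-(x^2+2)=w'''<0$. It follows that
\begin{equation}\label{phi3}
-\phi'''\le R''+xR'+(x^2+2)R
\end{equation}
for $x>0$, and by evenness for all $x\ne0$. From \eqref{defR} we have $|\rho'|\le2\rho/|x|$ and $|\rho''|\le6\rho/x^2$. Hence the right side of \eqref{phi3} is at most $K\rho\,\Theta$, where
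\[
\Theta=(H_n')^2+|H_nH_n''|+(|x|+|x|^{-1})|H_nH_n'|+(x^2+x^{-2})H_n^2 .
\]

To bound $\rho$, note that for odd $n\ge5$,
\[
h_n(u)=n!!\,u\Big(1+\frac{n-1}{3!}u^2+\frac{(n-1)(n-3)}{5!}u^4+\cdots\Big)\ge c\,n!!\,u(1+nu^2)^2 .
\]
Use $u^2+x^2\ge u^{2-\beta}|x|^\beta$, with $\beta=1/2$ and with $\beta=2$, and substitute $u=y/\sqrt n$. The resulting integrals are bounded uniformly for $7/4\le p\le4$, so
\begin{equation}\label{rho}
\rho(x)\le\frac{Kc_p}{(n!!)^2}\min\big\{n^{3/4-p/2}|x|^{-1/2},\ n^{-p/2}x^{-2}\big\}.
\end{equation}

Next we bound $\Theta$. The function $f=e^{-x^2/4}H_n$ satisfies $f''+(n+\frac12-\frac{x^2}4)f=0$, with $f(0)=0$ and $|f'(0)|=n!!$. Thus $(f')^2+(n+\frac12-\frac{x^2}4)f^2$ decreases on $[0,1]$. Together with $H_n''=xH_n'-nH_n$, this gives, for $|x|\le1$,
\[
|H_n|\le Kn!!\min\{|x|,n^{-1/2}\},\qquad|H_n'|\le Kn!!,\qquad|H_n''|\le Kn!!\sqrt n .
\]
So $\Theta\le K(n!!)^2$ for $|x|\le1$. For $|x|\ge1$ we use the inequality $|H_l(x)|\le\sqrt{l!}\,e^{x^2/4}$ of Cram\'er and Indritz \cite{I}, and the relations $H_l'=lH_{l-1}$ and $xH_n=H_{n+1}+nH_{n-1}$. They give
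\[
\Theta\le Kn\cdot n!\,e^{x^2/2}\le K\sqrt n\,(n!!)^2e^{x^2/2}.
\]
Combining these bounds with \eqref{phi3} and \eqref{rho}, and using $p\ge7/4$, we get
\begin{equation}\label{pointwise}
-\phi'''(x)\le Kc_p\,n^{-1/8}\Big(|x|^{-1/2}+\frac{e^{x^2/2}-1}{x^2}\Big).
\end{equation}

The second function in the bracket is a power series in $x^2$ with positive coefficients, and it has finite Gaussian expectation. Since $\EE Y_i^{2l}\le\EE\bar S^{2l}\le\mu_{2l}$ for all $l$, its expectation at $Y_i$ is at most $K$.

For the first function, let $\alpha=\|a\|_\infty$. The Berry--Esseen theorem gives $\PP(|S_i|\le r)\le K(r+\alpha)$. Averaging first over $\xi$, we find for $a_i\neq0$ that
\begin{align*}
\EE|Y_i|^{-1/2}&\le K\,\EE\max\{|S_i|,|a_i|\}^{-1/2}\\
&=\frac K2\int_{|a_i|}^\infty r^{-3/2}\PP(|S_i|\le r)\,dr\le K(1+\alpha|a_i|^{-1/2}).
\end{align*}
Finally, with $q=\sum a_i^4$, we have $\alpha\le q^{1/4}$, and $\sum|a_i|^{7/2}\le q^{3/4}$ by Jensen's inequality. Hence $\sum a_i^4\,\EE|Y_i|^{-1/2}\le Kq$. The lemma follows from \eqref{steinid} and \eqref{pointwise}.
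\end{proof}

\begin{proof}[Proof of Proposition \ref{small}]
Since $n$ is odd, Lemma \ref{interp} shows that $\psi_p+R/|p-2|$ is a polynomial of degree at most $2n-2$. It majorizes $\psi_p$, and its Gaussian expectation is $\int\psi_p\,d\gamma_n$. Therefore
\begin{equation}\label{balance}
\EE\psi_p(S)-\int\psi_p\,d\gamma_n\le\frac{\EE R(\bar S)-\EE R(G)}{|p-2|}-D_p(\bar S).
\end{equation}

On $(0,\pi/2)$ we have $\cos x\le e^{-x^2/2-x^4/12}$. So the integrand of $\cI(p,s)$ is nonnegative there, and for $s\ge2$ the interval $[s^{-1/2},2s^{-1/2}]$ contributes at least $cs^{p/2-1}$. The contribution of $(\pi/2,\infty)$ is at least $-K\int_0^\pi|\cos x|^sdx\ge-Ks^{-1/2}$. As $p/2-1\ge-1/8$, it follows that $\cI(p,s)\ge cs^{p/2-1}$ once $s$ exceeds an absolute constant.

For small $\eta$, \eqref{deficit} thus gives
\[
D_p(\bar S)\ge c\,\frac{c_p}{|p-2|}\sum_ia_i^4 .
\]
By Lemma \ref{stein}, the right side of \eqref{balance} is negative when $n$ exceeds an absolute constant.
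\end{proof}

\section{Large $k$: the precise values of $B(p,k)$ and $C(p,k)$ for $p<4$}

We need the cases of equality in \eqref{haagerup}, allowing a Gaussian summand. We derive them from Haagerup's integral inequalities \cite{H}, which were reproved in \cite{NP} and \cite{M} respectively:
\begin{equation}\label{integral}
\cI(p_0,s)\ge0\quad(s\ge2),\qquad\cI(p,s)\ge0\quad(2<p<3,\ s\ge\sqrt2).
\end{equation}
By continuity, the second also holds at $p=2$. We also use an inequality of Nazarov and Podkorytov \cite{NP}, and include their induction for completeness.

\begin{lemma}\label{np}
Let $p_0\le p<2$, and let $T$ be a finite weighted sum of independent signs with $y=\EE T^2\le1$. Then
\[
\EE|1+T|^p\ge\mu_p\big(2^{1+p/2}-(3-y)^{p/2}\big).
\]
\end{lemma}

\begin{proof}
Let $\Phi(y)=2^{1+p/2}-(3-y)^{p/2}$ for $y\le1$, and $\Phi(y)=(1+y)^{p/2}$ for $y\ge1$. We prove $\EE|1+T|^p\ge\mu_p\Phi(y)$ for all $y$ by induction on the number of terms. For $y\ge1$ this follows from \eqref{haagerup}.

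Suppose that $y<1$ and $T$ has at least two terms. Conditioning on the product of two signs merges two terms, and replaces $y$ by $y\pm h$ with $0\le h\le y$. Since $\Phi'(y)$ is a decreasing function of $|y-1|$, we have $\Phi(y+h)+\Phi(y-h)\ge2\Phi(y)$. This gives the inductive step.

For a single term, it suffices to show that $\frac12[(1+\sqrt y)^p+(1-\sqrt y)^p]\ge2^{p/2-1}\Phi(y)$ on $[0,1]$. The two sides agree to first order at $y=1$, and their second derivatives are
\[
\sum_{l\ge2}l(l-1)\binom p{2l}y^{l-2}\qquad\text{and}\qquad\frac{p(2-p)}{12}\,6^{p/2-1}\Big(1-\frac y3\Big)^{p/2-2}.
\]
The first series has the larger constant term, because $1-(2-p)^2\ge6^{p/2-1}$. The ratios of consecutive coefficients are at least $3/5$ in the first series and at most $3/8$ in the second. Hence the difference of the two sides is convex, and so nonnegative.
\end{proof}

\begin{lemma}\label{equality}
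Let $p_0\le p\le4$ and $Z=\sum b_i\bar\eps_i+\sigma G$, where $b_1\ge b_2\ge\dots\ge0$, $\sigma\ge0$ and $\sum b_i^2+\sigma^2=1$. If $D_p(Z)\le0$, then either $\sigma=1$, or $p=p_0$ and $Z=r^{-1/2}(\bar\eps_1+\dots+\bar\eps_r)$ with $r$ even.
\end{lemma}

\begin{proof}
Since $D_4(Z)=\sum b_i^4$, we may assume $p<4$. Let $x_0\in(\pi/2,2)$ be the solution of $|\cos x|=e^{-x^2/2}$. For $s\ge1$,
\[
\frac{\partial}{\partial p}\big(x_0^p\,\cI(p,s)\big)=\int_0^\infty\big(|\cos x|^s-e^{-sx^2/2}\big)W(x)\,dx,\qquad W(x)=\frac{x_0^p\log(x/x_0)}{x^{p+1}} .
\]
The integrand is nonnegative on $(0,4)$, and $W$ is positive and decreasing on $[3,\infty)$. The interval $[3,4]$ contributes at least $(2^{-s}-e^{-4s})W(4)$, and $[4,\infty)$ contributes at least $-e^{-8s}W(4)$. So the derivative is positive. With \eqref{integral}, this gives
\begin{equation}\label{strict}
\cI(p,s)>0\quad(p_0<p<4,\ s\ge2),\qquad\cI(p,s)\ge0\quad(2\le p<4,\ s\ge\sqrt2).
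\end{equation}

Suppose first that $b_1^2\le1/2$, or that $p\ge2$ and $b_1^2\le1/\sqrt2$. All the terms in \eqref{deficit} are then nonnegative, so equality holds in \eqref{amgm} for every $t$. This forces the functions averaged in \eqref{amgm} to coincide, and $\EE\cos(tZ)$ to be nonnegative. Hence either $\sigma=1$, or $\sigma=0$ and there is an even number $r$ of nonzero coefficients, all equal. In the latter case $\cI(p,r)=0$, so $p=p_0$ by \eqref{strict}.

Suppose next that $p\ge2$ and $b_1^2>1/\sqrt2$. Then $\EE Z^4=3-2\sum b_i^4<2$. Jensen's inequality for the probability measure $Z^2d\PP$ gives
\[
\EE\psi_p(Z)\le\frac{2^{p/2-1}-1}{p-2}<\EE\psi_p(G),
\]
where the middle term means $\frac12\log2$ if $p=2$. So $D_p(Z)>0$, and this case cannot occur.

Finally, suppose that $p<2$ and $b_1^2>1/2$, and put $y=b_1^{-2}-1<1$. By the central limit theorem, Lemma \ref{np} extends to $T=(Z-b_1\bar\eps_1)/b_1$. Strict concavity then gives
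\[
\EE|Z|^p\ge b_1^p\mu_p\big(2^{1+p/2}-(3-y)^{p/2}\big)>b_1^p\mu_p(1+y)^{p/2}=\mu_p .
\]
Again $D_p(Z)>0$.
\end{proof}

Near the discrete vectors allowed by Lemma \ref{equality}, limited independence costs nothing.

\begin{lemma}\label{local}
For each even $r\ge2$ there is $\eta_r>0$ with the following property. Let $1\le p\le1.9$, let $\eps$ be $(r+2)$-wise independent, and let $a$ be a unit vector within Euclidean distance $\eta_r$ of $r^{-1/2}(1,\dots,1,0,0,\dots)$, where there are $r$ ones. Then
\[
\EE|S|^p\ge\mu:=\EE\big|r^{-1/2}(\bar\eps_1+\dots+\bar\eps_r)\big|^p .
\]
\end{lemma}

\begin{proof}
Let $b$ be the mean of $a_1,\dots,a_r$, and write $S=bV+T$, where $V=\eps_1+\dots+\eps_r$ and $T=\sum t_i\eps_i$. Then $\sum_{i\le r}t_i=0$, and $\delta^2:=\sum t_i^2=1-rb^2\le\eta_r^2$. By $(r+2)$-wise independence, $\EE[T\mid V]=0$, $\EE T^4\le3\delta^4$, and
\[
\EE[T^2\mid V=0]=\frac r{r-1}\sum_{i\le r}t_i^2+\sum_{i>r}t_i^2\ge\delta^2 .
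\]
H\"older's inequality gives $\EE|T|^p\mathbf 1_{\{V=0\}}\ge\theta_r\delta^p$, where $\theta_r>0$ depends only on $r$. On $\{V\ne0\}$ we apply Jensen's inequality conditionally on $V$. As $\mu\le1$, we obtain
\[
\EE|S|^p\ge(1-\delta^2)^{p/2}\mu+\theta_r\delta^p\ge\mu-\delta^2+\theta_r\delta^{1.9}.
\]
This is at least $\mu$ if $\eta_r$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
The case $p=2$ is trivial, and $p=4$ is covered by Theorem \ref{thmA}. Let $n$ be the odd element of $\{m,m+1\}$, so that $2n-2\le k$. By Lemma \ref{interp}, $Q_n(p)$ is the smaller of $Q_m(p),Q_{m+1}(p)$ for $0<p<2$, and the larger for $2<p<4$. Proposition \ref{examples} and the vector $a=(1,1)/\sqrt2$ show that the constants cannot be better than claimed.

Suppose that the theorem fails. Then, along a sequence $k\to\infty$, there are $p$, $a$ and $k$-wise independent $\eps$, all depending on $k$, such that either
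\begin{equation}\label{counter}
\begin{aligned}
&0<p<2\quad\text{and}\quad\EE|S|^p<\min\{2^{p/2-1},Q_n(p)\},\quad\text{or}\\
&2<p<4\quad\text{and}\quad\EE|S|^p>Q_n(p).
\end{aligned}
\end{equation}
In both cases,
\begin{equation}\label{counter2}
\EE\psi_p(S)>\int\psi_p\,d\gamma_n>\EE\psi_p(G).
\end{equation}

We may assume that $\liminf p\ge p_0$. Indeed, for each fixed $p'<p_0$ we have $Q_n(p')\to\mu_{p'}>2^{p'/2-1}$. So for large $k$ we can choose $p_k'<p_0$, with $p_k'\to p_0$, such that $Q_n(p_k')\ge2^{p_k'/2-1}$. Since $\EE S^2=1$, H\"older's inequality shows that $\EE|S|^p<2^{p/2-1}$ implies $\EE|S|^{p'}<2^{p'/2-1}$ whenever $p<p'<2$. Thus \eqref{counter} persists when $p$ is replaced by $\max\{p,p_k'\}$.

After permuting coordinates and changing signs, we may take $a_1\ge a_2\ge\dots\ge0$. Pass to a subsequence along which $p\to p^*\in[p_0,4]$ and $a_i\to b_i$ for each $i$. Then $\bar S$ converges in distribution, with all its moments, to $Z=\sum b_i\bar\eps_i+\sigma G$, where $\sigma^2=1-\sum b_i^2$. Each fixed moment of $S$ is eventually equal to that of $\bar S$, and the subgaussian variable $Z$ is determined by its moments. So $S$ also converges to $Z$, with all its moments. The function $\psi_p(x)$ is jointly continuous and bounded in absolute value by $K(1+x^6)$ for $7/4\le p\le4$. Hence \eqref{counter2} yields $D_{p^*}(Z)\le0$, and Lemma \ref{equality} leaves two possibilities.

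If $\sigma=1$, then $\|a\|_\infty\to0$, and Proposition \ref{small} contradicts \eqref{counter2} for large $k$.

Otherwise, $p^*=p_0$ and $b=r^{-1/2}(1,\dots,1,0,\dots)$ with $r$ even. As $\|a\|_2=\|b\|_2$, we have $a\to b$ in $\ell_2$. For large $k$, Lemma \ref{local}, \eqref{haagerup} and Lemma \ref{interp} give
\[
\EE|S|^p\ge\min\{2^{p/2-1},\mu_p\}\ge\min\{2^{p/2-1},Q_n(p)\},
\]
which contradicts \eqref{counter}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $p<p_0$, then $Q_n(p)\to\mu_p>2^{p/2-1}$, so Theorem \ref{thmB} gives $B(p,k)^p=2^{p/2-1}$ for large $k$. In the other two cases, Haagerup's constant is $\mu_p^{1/p}$. When $2m>p$, the number $\mu_p$ lies strictly between $Q_m(p)$ and $Q_{m+1}(p)$, and Proposition \ref{examples} gives the strict inequalities. They extend to smaller $k$ by monotonicity.
\end{proof}

\begin{remark}
The positive zeros of $H_7=x(x^6-21x^4+105x^2-105)$ are approximately $1.15441$, $2.36676$ and $3.75044$, and their $\gamma_7$-weights are approximately $0.240123$, $0.030757$ and $0.000548$. Thus $Q_7(1)\approx0.7041<1/\sqrt2$. By Proposition \ref{examples}, Szarek's inequality fails for $k=15$, and hence for all $k\le15$. On the other hand, $Q_9(1)\approx0.7250>1/\sqrt2$. If the formula of Theorem \ref{thmB} holds for $k=16$, then $16$ is exactly the amount of independence that Szarek's inequality requires. We have not proved this.
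\end{remark}

\begin{remark}\label{open}
The formulas of Theorem \ref{thmB} also hold for $4\le k\le7$. There the odd index is $n=3$ and $Q_3(p)=3^{p/2-1}$. The required bounds follow from $\EE S^4\le3$ and H\"older's inequality, and they are sharp by Proposition \ref{examples}. We do not know whether Theorem \ref{thmB} holds with $k_0=4$.
\end{remark}

\end{document}
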